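# The Asymptotic Rate–Key Tradeoff of Repeated Private Information Retrieval from Colluding Databases with Static or Mobile Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In private information retrieval (PIR) with eavesdroppers, a user retrieves one of $K$ messages replicated at $N$ databases. No $T$ databases may learn which one, and an eavesdropper on the links of $E$ databases may learn nothing about the messages. The databases need a shared secret key, and a single retrieval is impossible below a known key size. We ask how fast the key is used up when $M$ independent users, each with one round of queries, retrieve from the same messages. The eavesdropper taps $E$ databases in each retrieval and at most $X$ in total.

For $K\to\infty$ and all $1\le T,E<N$ and $E\le X\le N$, we determine the tradeoff between the download rate $R$ and the key $\rho$ spent per retrieved bit. It is $NR\le\ell(NR\rho)$, where $\ell$ is the nondecreasing concave envelope of three explicit points. The converse holds for every $M$ and for nonlinear schemes, and it is approached when $M\gg K$. For every finite $M$ and $K\ge2$ we also find the least key needed at full capacity. For a static eavesdropper and $K\to\infty$, we characterize what linear schemes achieve under arbitrary collusion and eavesdropping patterns.

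## I. Introduction

Private information retrieval [1] lets a user read a message from replicated databases without disclosing its index. Its capacity is the largest number of desired bits per downloaded bit. Sun and Jafar [2] found the capacity when any $T$ databases may collude.

Wang and Skoglund [3], [4] added an eavesdropper who observes the queries and answers of any $E$ databases. To defeat it, the databases mask their answers with common randomness, which we call the key. The paper [4] bounds both the rate and the key size. Wang, Sun and Skoglund [5] closed the gaps. With vanishing error, the capacity and the least key per message bit are

$$
C_{\rm one}=\frac{1-E/N}{1+r+\dots+r^{K-1}},\qquad \rho_{\rm one}=\frac{E}{N\,C_{\rm one}},\qquad\text{where } r=\frac{(T-E)^+}{N-E}. \tag{1}
$$

The two are achieved together, and no scheme exists with less key.

A second line of work protects the stored data instead of the links. Jia, Sun and Jafar [6] showed that if any $X$ databases must store nothing about the messages, the capacity tends to $(1-(X+T)/N)^+$ as $K\to\infty$. Arbitrary collusion patterns are treated in [7]. Arbitrary collusion and eavesdropping patterns are treated in [8] for symmetric PIR, where the user may learn only the requested message.

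All these results concern one retrieval. A database that serves many users could repeat the scheme of [5] with a new key each time, but its key would soon be larger than its data. Whether this is necessary does not follow from (1), because a key may be reused or coded across retrievals. To our knowledge, the key needed per retrieval in the long run has not been determined.

We determine it for $K\to\infty$, at every download rate, for an eavesdropper that may move its $E$ taps within an unknown set of $X$ databases (Theorem 1). For a static eavesdropper ($X=E$) the answer has three notable features.

- The full rate needs $\min(E,T)/(N-\max(E,T))$ key bits per retrieved bit. For $E>T$ this is smaller than $\rho_{\rm one}$ by the factor $E/T$.
- If $E+T<N$, there is no key threshold. The rate $1-(E+T)/N$ of secure storage and the rate $1-\max(E,T)/N$ of secure links are the ends of one curve. Along it, at a fixed download, each key bit buys exactly one message bit.
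- If $E+T\ge N$, there is a sharp threshold. Below it, the average user must download a constant fraction of all the messages.

Theorems 2 and 3 give exact results for finite $K$, and Theorem 4 treats arbitrary patterns.

Two of the three corner points in Theorem 1 are achieved by known schemes [3], [5], [6]. The converses, the third corner point and the scheme for arbitrary key codes are new. The converses use the demand-switching argument of [2] and the averaging of [4], [5]. Their new step is to compare what the eavesdropper cannot predict from its own records with what cannot be predicted from the entire past.

## II. Model

### A. Notation

We write $[m:n]=\{m,\dots,n\}$, $x^+=\max(x,0)$ and $Y_{\mathcal I}=(Y_i)_{i\in\mathcal I}$. The tuple $Y_{-i}$ omits $Y_i$. Databases are also called nodes, and $\overline{\mathcal I}=[1:N]\setminus\mathcal I$. For numbers $d_n$ we put $d(\mathcal I)=\sum_{n\in\mathcal I}d_n$. All random variables are finite. Throughout, $K\ge2$, $1\le T,E<N$ and $E\le X\le N$.

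### B. Problem Description

**Databases:** Every node stores the messages $W=(W_1,\dots,W_K)$ and a key $S$. The messages are independent and uniform, with $H(W_k)=L$.

**Users:** User $m\in[1:M]$ has a demand $k_m\in[1:K]$ and private randomness $U_m$. It sends node $n$ a query $Q_n^{(m)}$ determined by $(k_m,U_m)$. The variables $W,S,U_1,\dots,U_M$ are independent.

**Answers:** Node $n$ returns $A_n^{(m)}$, a function of $(Q_n^{(m)},W,S)$. The function may depend on $m$, so the key can be spread over the retrievals in any way. We write $A^{(m)}=A^{(m)}_{[1:N]}$, and $\mathbf A_{\mathcal I}=(A_{\mathcal I}^{(m)})_{m\in[1:M]}$ for everything sent by the nodes in $\mathcal I$.

**Eavesdropper:** During retrieval $m$ it taps a set $\mathcal E_m$ of nodes, unknown to the users and the nodes. The sequence $(\mathcal E_m)$ is *admissible* if $|\mathcal E_m|\le E$ for all $m$ and $|\bigcup_m\mathcal E_m|\le X$. The eavesdropper is *static* if $X=E$.

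A scheme with error $\epsilon<1$ satisfies the following for every demand vector.

- *Correctness:* $H(W_{k_m}\mid A^{(m)},U_m)\le\epsilon L$ for all $m$.
- *User-privacy:* if $|\mathcal T|\le T$, the distribution of $Q^{(m)}_{\mathcal T}$ does not depend on $k_m$.
- *System-privacy:* $I\big(W;(Q^{(m)}_{\mathcal E_m},A^{(m)}_{\mathcal E_m})_{m\in[1:M]}\big)=0$ for every admissible sequence.

For $M=1$ this is the model of [4], [5].

**Definition 1.** Let $D_n^{(m)}=H(A_n^{(m)})$, which does not depend on the demands, and let $d_n=\frac1{ML}\sum_mD_n^{(m)}$. The *rate* and the *secrecy rate* of a scheme are

$$
R=\frac1{d_1+\dots+d_N},\qquad \rho=\frac{H(S)}{ML}.
$$

**Definition 2.** The capacity $C_K(\rho)$ is the supremum of all $R$ with the following property. For every $\eta>0$ there is a scheme, for some $M$ and $L$, with rate at least $R-\eta$, secrecy rate at most $\rho+\eta$ and error at most $\eta$. If there is no such $R$, the capacity is $0$.

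## III. Main Result

Consider the three points

$$
P_0=\big(0,\,(N-X-T)^+\big),\quad P_1=\big(T,\,N-\max(X,T)\big),\quad P_2=\big(E,\,N-\max(E,T)\big).
$$

Each records the key symbols spent and the message symbols retrieved when every node sends one symbol. Let $\ell$ be the smallest nondecreasing concave function on $[0,\infty)$ whose graph lies on or above all three.

**Theorem 1 (Rate–key tradeoff).** *For every $\rho\ge0$,*

$$
C(\rho):=\lim_{K\to\infty}C_K(\rho)=\frac1N\max\{x\ge0:\ x\le\ell(\rho x)\}.
$$

*More precisely, $C_K(\rho)\ge C(\rho)$ for every $K$, by zero-error linear schemes with $M\to\infty$. Conversely, for all $M$ and $K$, a scheme with rate $R$, secrecy rate $\rho$ and error $\epsilon$ satisfies*

$$
(1-\epsilon)NR\le\ell(NR\rho)+\frac TK. \tag{2}
$$

*Remark:* We spell out four cases.

- Case 1 ($X=E$): Put $\rho^*=\min(E,T)/(N-\max(E,T))$. Then
$$
C(\rho)=\begin{cases}1-\max(E,T)/N,&\rho\ge\rho^*,\\[2pt] \dfrac{N-E-T}{N(1-\rho)},&\rho<\rho^*,\ E+T<N,\\[6pt] 0,&\rho<\rho^*,\ E+T\ge N.\end{cases}
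$$
This is symmetric in $E$ and $T$, whereas $\lim_K\rho_{\rm one}$ is not.
- Case 2 ($X=N$): $C(\rho)$ equals $1-\max(E,T)/N$ if $\rho\ge E/(N-\max(E,T))$, and $0$ otherwise. Against unrestricted movement, reusing the key gains nothing asymptotically.
- Case 3 ($X+T\ge N$): Let $\rho_0=\min\{T/(N-\max(X,T)),\,E/(N-\max(E,T))\}$, where $T/0=\infty$. Then $C(\rho)>0$ exactly when $\rho\ge\rho_0$. Since $\ell(s)\le s/\rho_0$, (2) gives $1/R\ge NK(1-\epsilon-\rho/\rho_0)/T$.
- Case 4 ($T<E<X$): All three points can be needed. For $(N,T,E,X)=(10,2,5,6)$ the corners are $C(0)=0.2$, $C(0.5)=0.4$ and $C(1)=0.5$. A single retrieval is impossible for every $\rho<1$.

Each retrieval taken alone is a scheme in the sense of [5], so $C_{\rm one}$ is the largest rate with vanishing error for every $M$.

**Theorem 2 (Key at full capacity).** *Fix any $M\ge1$ and $K\ge2$. Over all sequences of schemes with $\epsilon\to0$ and $R\to C_{\rm one}$, the least value of $\liminf\rho$ is*

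$$
\frac{T+(E-T)\min(1,K/M)}{N-E}\quad\text{if }X=E\ge T,\qquad\text{and}\qquad \rho_{\rm one}\quad\text{otherwise.}
$$

*Remark:* At full capacity, key can be saved exactly when the eavesdropper is static, $E>T$ and $M>K$.

**Theorem 3 (A complete tradeoff for finite $K$).** *If $X=E\ge T$ and $E+T\ge N$, then for every $K\ge2$,*

$$
C_K(\rho)=\frac{1-E/N}{1+(K-1)\big(1-\rho(N-E)/T\big)^+}.
$$

Now replace the thresholds by nonempty families $\mathfrak T$ and $\mathfrak E$ of sets of nodes. User-privacy is required for each $\mathcal T\in\mathfrak T$, and every node lies in some such set. The eavesdropper taps one set $\mathcal E\in\mathfrak E$ during all retrievals. Call $(d_1,\dots,d_N,\rho)$ *attainable* if, for every $K$ and $\eta>0$, some scheme with error at most $\eta$ exceeds none of these costs by more than $\eta$.

A set function $g$ is *feasible* for these costs if $g(\{n\})\le d_n$ for all $n$, $g([1:N])\le\rho$, and

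$$
1\le d(\overline{\mathcal E\cup\mathcal T})+g(\mathcal E)+g(\mathcal T)-g(\mathcal E\cap\mathcal T)-g([1:N])\qquad\text{for all }\mathcal E\in\mathfrak E,\ \mathcal T\in\mathfrak T. \tag{3}
$$

Let $\overline{\Gamma_N^*}$ be the closure of the set of entropy functions of $N$ random variables. It is a convex cone [9]. Let $\Lambda_p$ be the closed convex cone generated by the rank functions of $N$-tuples of subspaces over finite fields of characteristic $p$. A scheme is *linear* if $(W,S)$ is a uniform vector over a finite field and each answer is linear in $(W,S)$ for each query.

**Theorem 4 (Arbitrary patterns, static eavesdropper).**

1. *Every attainable cost vector has a feasible $g\in\overline{\Gamma_N^*}$.*
2. *A cost vector is attainable by linear schemes in characteristic $p$ if and only if it has a feasible $g\in\Lambda_p$.*
3. *Suppose every $\mathcal E\in\mathfrak E$ and $\mathcal T\in\mathfrak T$ are disjoint or nested. Then a cost vector is attainable if and only if $g(\mathcal I)=\min(\sigma,d(\mathcal I))$ is feasible for some $\sigma\ge0$.*

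*Remark:* The function $g$ describes how the key is shared out among the answers. If $\mathcal E\cup\mathcal T=[1:N]$, the right side of (3) is the mutual information between the key at $\mathcal E$ and the key at $\mathcal T$, given the key at $\mathcal E\cap\mathcal T$. Part 3 covers every eavesdropping pattern without collusion, and every collusion pattern with one tap.

We do not determine the whole curve $C_K(\rho)$ for finite $K$ outside Theorem 3. We also do not know whether parts 1 and 2 of Theorem 4 differ in general.

## IV. Outer Bounds

### A. Preliminaries

In this section all information quantities are conditioned on $U=(U_1,\dots,U_M)$. This leaves $H(S)$ unchanged, and $H(A_n^{(m)})\le D_n^{(m)}$. We use four facts.

**(F1)** The answers along an admissible sequence are independent of $W$. Indeed, they depend on $U$ only through the tapped queries, and $U$ is independent of $(W,S)$. So system-privacy survives conditioning on $U$.

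**(F2)** Suppose a joint entropy of messages and answers involves answers to user $m$ only from one colluding set $\mathcal T$. Then it does not depend on $k_m$. Indeed, it is the expectation of a function of $Q_{\mathcal T}^{(m)}$ and the other users' queries, and their joint law does not depend on $k_m$.

**(F3)** Let $h_i$ be the average of $H(Y_{\mathcal I}\mid Z)$ over the $i$-subsets $\mathcal I$ of $[1:n]$. Then $h_0=0$, and $h_i$ is nondecreasing and, by submodularity, concave. In particular $h_i\ge\frac in h_n$ (Han's inequality). If equality holds for some $0<i<n$, then $h$ is linear, so the $Y_j$ are independent given $Z$.

**(F4)** If $Y_1,\dots,Y_n$ are independent given $Z$, the chain rule gives

$$
\sum_iI(V;Y_i\mid Z)\le I(V;Y_{[1:n]}\mid Z)\le\sum_iI(V;Y_i\mid Y_{-i},Z).
$$

### B. The Bound of Theorem 1

Draw the demands independently and uniformly. Draw a uniform $X$-set $\mathcal X$ of nodes, and then independent uniform $E$-subsets $\mathcal E_1,\dots,\mathcal E_M$ of $\mathcal X$. Information quantities are computed for fixed values of these choices, and $\mathbb E$ averages over them. Define

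$$
V_m=(A^{(j)}_{\mathcal E_j})_{j<m},\qquad \Omega_m=(W,A^{(1)},\dots,A^{(m-1)}).
$$

Thus $V_m$ is the eavesdropper's record and $\Omega_m$ is the entire past. Put $d=1/(NR)$ and

$$
\gamma_i=\frac1{ML}\sum_m\mathbb E\,H(A_{\mathcal I}^{(m)}\mid V_m),\qquad \omega_i=\frac1{ML}\sum_m\mathbb E\,H(A_{\mathcal J}^{(m)}\mid \Omega_m).
$$

Here $\mathcal I$ is a fresh uniform $i$-subset of $\mathcal X$, and $\mathcal J$ is a uniform $i$-subset of $[1:N]$.

By (F3), both sequences are nondecreasing and concave. A uniform subset of $\mathcal X$ is a uniform subset of $[1:N]$, and $V_m$ is a function of $\Omega_m$. Hence

$$
\gamma_1\le d,\qquad \omega_i\le\gamma_i\quad(i\le X). \tag{4}
$$

By the chain rule and (F1),

$$
ML\gamma_E=\mathbb E\,H(V_{M+1})=\mathbb E\,H(V_{M+1}\mid W)\le\mathbb E\,H(\mathbf A_{[1:N]}\mid W)=ML\omega_N\le H(S).
$$

Therefore

$$
\gamma_E\le\omega_N\le\rho. \tag{5}
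$$

Let $c=(X+T-N)^+$, and draw $\mathcal T$ uniformly among the $T$-sets with $|\mathcal T\cap\mathcal X|=c$. Then $\mathcal R=\overline{\mathcal X\cup\mathcal T}$ has $(N-X-T)^+$ elements. By symmetry, $\mathcal T$ and $\mathcal R$ are each uniform among the sets of their size. Correctness and (F1) give

$$
(1-\epsilon)L\le I(W_{k_m};A_{\mathcal T}^{(m)}\mid V_m)+I(W_{k_m};A^{(m)}\mid A_{\mathcal T}^{(m)},V_m). \tag{6}
$$

For each $k$, the number $I(W_k;A_{\mathcal T}^{(m)}\mid V_m)$ does not depend on $k_m$, by (F2). The messages are independent given $V_m$, so by (F4) these $K$ numbers sum to at most $H(A_{\mathcal T}^{(m)})$. The first term of (6), averaged over $k_m$, is therefore at most $\frac1K\sum_{n\in\mathcal T}D_n^{(m)}$.

The second term of (6) is at most

$$
\begin{aligned}
&H(A^{(m)}\mid A_{\mathcal T}^{(m)},V_m)-H(A^{(m)}\mid A_{\mathcal T}^{(m)},\Omega_m)\\
&\qquad\le H(A^{(m)}_{\mathcal R})+H(A_{\mathcal X}^{(m)}\mid A^{(m)}_{\mathcal T\cap\mathcal X},V_m)-H(A^{(m)}\mid A_{\mathcal T}^{(m)},\Omega_m).
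\end{aligned}
$$

Averaging, summing over $m$ and dividing by $ML$, we obtain

$$
1-\epsilon-\frac{Td}K\le(N-X-T)^+d+\gamma_X-\gamma_c-(\omega_N-\omega_T). \tag{7}
$$

If $E\le T$, we use $\omega_N-\omega_T\ge0$. If $E>T$, then (4) and (5) give $\omega_N-\omega_T\ge\gamma_E-\gamma_T$.

Since $\gamma$ is nondecreasing and concave with $\gamma_0=0$ and $\gamma_1\le d$, we can write

$$
\gamma_i=\sum_{s=0}^X\alpha_s\min(i,s),\qquad\alpha_s\ge0,\qquad\sum_s\alpha_s=d.
$$

Explicitly, $\alpha_0=d-\gamma_1$, $\alpha_X=\gamma_X-\gamma_{X-1}$, and $\alpha_s=2\gamma_s-\gamma_{s-1}-\gamma_{s+1}$ otherwise. Put

$$
f(s)=(N-X-T)^++s-\min(c,s)=(N-X-T+s)^+,
$$

which is convex in $s$. The right side of (7) is then at most $\sum_s\alpha_sb(s)$, where

$$
b(s)=\begin{cases}f(s),&E\le T,\\ f(s)-\min(E,s)+\min(T,s),&E>T.\end{cases}
$$

We claim that $b(s)\le\ell(\min(E,s))$ for all $s\in[0:X]$.

- If $E\le T$, then $f(0)\le\ell(0)$ and $f(X)=N-T\le\ell(E)$. Convexity of $f$ and concavity of $\ell$ give $f(s)\le\ell(sE/X)\le\ell(\min(E,s))$.
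- If $s\le T<E$, then $b(s)=f(s)$. Since $f(0)\le\ell(0)$ and $f(T)=N-X\le\ell(T)$, the same argument gives $b(s)\le\ell(s)$.
- If $T<s\le E$, then $b(s)=N-X\le\ell(T)\le\ell(s)$.
- If $T<E<s$, then $b(s)=N-X+s-E\le N-E\le\ell(E)$.

By Jensen's inequality and (5),

$$
1-\epsilon-\frac{Td}K\le\sum_s\alpha_s\ell(\min(E,s))\le d\,\ell(\gamma_E/d)\le d\,\ell(\rho/d).
$$

Dividing by $d$ proves (2).

The function $\ell$ is bounded, continuous and concave. So (2) places $NC_K(\rho)$ in the compact interval $\{x\ge0:x\le\ell(\rho x)+T/K\}$. These intervals decrease to $\{x\ge0:x\le\ell(\rho x)\}$, which proves the converse of Theorem 1. ∎

### C. Static Eavesdroppers

Fix a demand vector, a set $\mathcal E$ that may be tapped throughout, and a colluding set $\mathcal T$. Define

$$
g(\mathcal I)=\frac{H(\mathbf A_{\mathcal I}\mid W)}{ML}.
$$

Then $g(\{n\})\le d_n$ and $g([1:N])\le\rho$. Let $F(g)$ denote the right side of (3).

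We now condition on part of the future as well. Put

$$
\tilde V_m=\big((A_{\mathcal E}^{(j)})_{j<m},\,(A^{(j)}_{\mathcal E\cap\mathcal T})_{j>m}\big),\qquad\lambda_m(k)=I(W_k;A_{\mathcal T}^{(m)}\mid\tilde V_m).
$$

By (F2), $\lambda_m(k)$ does not depend on $k_m$.

**Lemma 5.** *We have*

$$
1-\epsilon\le F(g)+\frac1{ML}\sum_m\lambda_m(k_m), \tag{8}
$$

*and, for all $m\in[1:M]$ and $j\in[1:K]$,*

$$
(1-\epsilon)L+\sum_{k\ne j}\lambda_m(k)\le\sum_{n\notin\mathcal E}D_n^{(m)}. \tag{9}
$$

*Proof.* By (F1), $(A_{\mathcal E}^{(m)},\tilde V_m)$ is independent of $W$. As in (6),

$$
\begin{aligned}
(1-\epsilon)L-\lambda_m(k_m)&\le H(A^{(m)}\mid A^{(m)}_{\mathcal T},\tilde V_m)-H(A^{(m)}\mid A^{(m)}_{\mathcal T},\tilde V_m,W_{k_m})\\
&\le H\big(A^{(m)}_{\overline{\mathcal E\cup\mathcal T}}\big)+H\big(A_{\mathcal E}^{(m)}\mid (A_{\mathcal E}^{(j)})_{j<m},\mathbf A_{\mathcal E\cap\mathcal T}\big)-H(A^{(m)}\mid\Omega_m,\mathbf A_{\mathcal T}).
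\end{aligned}
$$

Sum over $m$. The middle terms sum to $H(\mathbf A_{\mathcal E}\mid\mathbf A_{\mathcal E\cap\mathcal T})$, which equals $ML(g(\mathcal E)-g(\mathcal E\cap\mathcal T))$ by (F1). The subtracted terms sum to $ML(g([1:N])-g(\mathcal T))$. This gives (8).

For (9), set $k_m=j$. By (F1) and (F4),

$$
\sum_{n\notin\mathcal E}D_n^{(m)}\ge I(W;A^{(m)}\mid A_{\mathcal E}^{(m)},\tilde V_m)=I(W;A^{(m)}\mid\tilde V_m)\ge\sum_kI(W_k;A^{(m)}\mid\tilde V_m).
$$

The term $k=j$ is at least $(1-\epsilon)L$, and each other term is at least $\lambda_m(k)$. ∎

Let $\bar g$ be the average of $g$ over all demand vectors. It does not depend on $\mathcal E$ or $\mathcal T$. Averaging (8) over the demands and (9) over $j$ gives

$$
1-\epsilon\le F(\bar g)+\frac{d(\overline{\mathcal E})-1+\epsilon}{K-1}. \tag{10}
$$

**Converse of Theorem 4.** The function $\bar g$ is a nonnegative combination of entropy functions, one for each value of $W$, $U$ and the demands. So $\bar g\in\overline{\Gamma_N^*}$. For a linear scheme these entropies are multiples of ranks, so $\bar g\in\Lambda_p$. Let $K\to\infty$ and $\eta\to0$. The functions $\bar g$ are bounded, and by (10) any limit point is feasible. This proves part 1 and the necessity in part 2.

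For part 3, take a feasible $g\in\overline{\Gamma_N^*}$ and put $\sigma=g([1:N])$. Then $g(\mathcal I)\le\min(\sigma,d(\mathcal I))$, with equality at $\mathcal I=[1:N]$. For a disjoint or nested pair, the term $g(\mathcal E\cap\mathcal T)$ in (3) vanishes or cancels. Hence $\min(\sigma,d(\cdot))$ is feasible too. ∎

**Converse of Theorem 3.** Let $\bar g_i$ be the average of $\bar g$ over $i$-sets, and let $c=E+T-N$. Average (10) over the pairs with $|\mathcal E|=E$, $|\mathcal T|=T$ and $\mathcal E\cup\mathcal T=[1:N]$. By (F3), the average of $F(\bar g)$ is

$$
\bar g_E+\bar g_T-\bar g_c-\bar g_N\le\bar g_T-\bar g_c\le\frac{T-c}T\,\bar g_T\le\frac{N-E}T\rho.
$$

With $d=1/(NR)$, this gives $(N-E)d\ge1+(K-1)(1-\rho(N-E)/T)-K\epsilon$. Also $(N-E)d\ge1-\epsilon$ by (9). Let $\epsilon\to0$. ∎

### D. The Key at Full Capacity

We prove the lower bound in Theorem 2. Pass to a subsequence along which $\rho$ tends to its lower limit. Since $M$ and $K$ are fixed, we may also assume that, after division by $L$, the downloads and all joint entropies of messages and answers converge for every demand vector. The limits obey the same linear information inequalities. We work with them, so that $L=1$, $\epsilon=0$ and $d=1/(NC_{\rm one})$.

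**Case $X>E\ge T$.** Here $d=1/(N-E)$. In the notation of Section IV-B, (F1) and correctness give $1\le H(A^{(m)}\mid A^{(m)}_{\mathcal E_m},V_m)$. Averaging yields $1\le(N-X)d+\gamma_X-\gamma_E$, that is, $\gamma_X-\gamma_E\ge(X-E)d$. Concavity and (5) give $\rho\ge\gamma_E\ge Ed=\rho_{\rm one}$.

**Case $X=E\ge T$.** Choose a demand vector with $\min(M,K)$ distinct entries, and let $g_i$ be the average of $g$ over $i$-sets. The right side of (9) is at least $1$, and its average over $m$ and all $E$-sets is $1$. So every $\lambda_m(k)$ vanishes.

Average (8) over the pairs with $|\mathcal E|=E$, $|\mathcal T|=T$ and $|\mathcal T\setminus\mathcal E|=1$. Since $g_E\le g_N$,

$$
1\le\frac{N-E-1}{N-E}+g_T-g_{T-1}.
$$

By concavity, $g_T\ge T/(N-E)$.

Let $h_i$ be the average of $H(\mathbf A_{\mathcal I})/M$ over $i$-sets. By (F1), $h_i=g_i$ for $i\le E$. By (F1) and correctness, $H(\mathbf A_{[1:N]}\mid\mathbf A_{\mathcal E})\ge I(W;\mathbf A_{[1:N]})\ge\min(M,K)$. Concavity of $h$ now gives

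$$
\rho\ge h_E\ge h_T+\frac{E-T}{N-E}(h_N-h_E)\ge\frac{T+(E-T)\min(1,K/M)}{N-E}.
$$

**Case $E<T$.** It suffices to consider a static eavesdropper. We show that its record is independent of the next answers. Note that $0<r<1$ in (1).

Fix $m$, the other users' demands and an $E$-set $\mathcal E$. Drop the superscript $(m)$, and write $A^{[k]}$ for the answers when $k_m=k$. Let $V=(A_{\mathcal E}^{(j)})_{j<m}$, let $Z$ be either $V$ or a constant, and put

$$
J_k=H(A^{[k]}\mid A^{[k]}_{\mathcal E},W_{[1:k-1]},Z).
$$

By (F1) and correctness, $J_k=1+H(A^{[k]}\mid A^{[k]}_{\mathcal E},W_{[1:k]},Z)$. In particular $J_K\ge1$. For $k<K$ and every $T$-set $\mathcal T\supset\mathcal E$, (F2) gives

$$
J_k-1\ge H(A_{\mathcal T}^{[k+1]}\mid A^{[k+1]}_{\mathcal E},W_{[1:k]},Z). \tag{11}
$$

By (F3), the average of the right side over $\mathcal T$ is at least $rJ_{k+1}$. Hence, as in [5],

$$
\sum_{n\notin\mathcal E}D_n\ge J_1\ge1+r+\dots+r^{K-1}.
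$$

At rate $C_{\rm one}$, the average of the left side over $m$ and $\mathcal E$ equals the right side. So every step is an equality, for every $m$, $\mathcal E$, $Z$ and ordering of the messages. Taking $Z$ constant, we obtain the following for every $k$ and every $E$-set $\mathcal F$.

- (a) $H(A^{[k]}\mid A^{[k]}_{\mathcal F},W)=0$, because $J_K=1$.
- (b) $A^{[k]}_1,\dots,A^{[k]}_N$ are independent. Indeed, equality at $J_1$ makes each answer outside $\mathcal F$ independent of all the other answers, and $\mathcal F$ is arbitrary.
- (c) $H(A_{\mathcal T}^{[k]}\mid A^{[k]}_{\mathcal F},W_{-k})=r$ for every $T$-set $\mathcal T\supset\mathcal F$, and the answers $A_n^{[k]}$, $n\notin\mathcal F$, are independent given $(A^{[k]}_{\mathcal F},W_{-k})$. This is equality in (11) and (F3) at the last step.

Now let $\mathcal T$ be any $T$-set, not necessarily containing $\mathcal E$. We omit the demand where (F2) applies. Choosing $\mathcal F\subset\mathcal T$ and using (F1), (a) and (c), we get $I(W_k;A_{\mathcal T}\mid W_{-k})=r$. Order the messages so that $k$ is last and $j$ precedes it, and take $Z=V$. Then

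$$
I(W_k;A_{\mathcal T},V\mid W_{-k})\le I(W_k;A^{[j]}\mid A^{[j]}_{\mathcal E},V,W_{-k})\le J_{K-1}-1=r.
$$

Subtracting the two relations gives

$$
I(V;W_k\mid A_{\mathcal T},W_{-k})=0\qquad\text{for every $T$-set }\mathcal T. \tag{12}
$$

We now apply (F4) three times.

1. Fix $\mathcal F$ and let the demand be $k$. For $n\notin\mathcal F$, choose a $T$-set $\mathcal T\supset\mathcal F$ that avoids $n$. By (12) and (a), $I(V;A\mid A_{\mathcal T},W_{-k})=0$, so $I(V;A_n\mid A_{-n},W_{-k})=0$. By (c) and (F4), $I(V;A\mid A_{\mathcal F},W_{-k})=0$. Correctness gives $I(V;W_k\mid A_{\mathcal F},W_{-k})=0$, and by (F2) this holds under every demand.
2. The messages are independent given $A_{\mathcal F}$, so (F4) gives $I(V;W\mid A_{\mathcal F})=0$. By (a), $I(V;A\mid A_{\mathcal F})=0$.
3. Since $\mathcal F$ is arbitrary, $I(V;A_n\mid A_{-n})=0$ for every $n$. By (b) and (F4), $I(V;A)=0$.

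Equality at $J_1$ also gives $H(A_n^{(m)})=D_n^{(m)}$ for all $n$. Therefore

$$
M\rho\ge H(\mathbf A_{\mathcal E}\mid W)=H(\mathbf A_{\mathcal E})=\sum_m\sum_{n\in\mathcal E}D_n^{(m)}.
$$

Averaging over $\mathcal E$ gives $\rho\ge Ed=\rho_{\rm one}$. ∎

## V. Inner Bounds

The schemes constructed here are linear over a large field $\mathbb F_q$ and have zero error. Sizes are counted in field symbols. The key consists of a *permanent* part, whose size does not depend on $M$, and an independent uniform *fresh* part $s_m$ for each retrieval. Only the fresh part contributes to $\rho$ as $M\to\infty$. Let $x_1,\dots,x_N$ be distinct elements of $\mathbb F_q$.

### A. Example: $N=3$ databases, $T=1$, $E=X=2$

Each message is one symbol $W_k$ and has a permanent uniform pad $Z_k$. Let $z\in\mathbb F_q^{2K}$ list the messages and pads. A user who wants $W_k$ draws a uniform $u\in\mathbb F_q^{2K}$. It sends node $n$ the coefficients of the linear form $z\mapsto u^{\mathsf T}z+Z_kx_n+W_kx_n^2$. The node evaluates this form and adds one fresh symbol:

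$$
A_n^{(m)}=(s_m+u^{\mathsf T}z)+Z_kx_n+W_kx_n^2.
$$

Each query is uniform, and the user recovers $W_k$ by interpolation. An eavesdropper on nodes 1 and 2 sees one uniform symbol and the value $Z_k+(x_1+x_2)W_k$. This value is the same whenever $W_k$ is requested, so repetition reveals nothing more.

The rate is $C_{\rm one}=1/3$. Each retrieval consumes one key symbol, whereas $\rho_{\rm one}=2$.

### B. Two Polynomial Schemes

In both schemes node $n$ returns $p(x_n)$ for a polynomial $p$ of degree less than $N$. Let $z$ list all message symbols and pads. Each user draws a private uniform matrix $\mathbf P$ with $T$ rows. For demand $k$, the coefficient vector of $p$, from the lowest degree up, is as follows.

- **Scheme A** has $L=N-\max(E,T)$ and $s_m\in\mathbb F_q^E$. The vector is $(\mathbf Pz,0)+(s_m,0)+(0,W_k)$, where each summand is filled with zeros to length $N$. This is the standard single-retrieval construction; compare [3], [5].
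- **Scheme B** applies when $T\le X<N$. It has $L=N-X$, $s_m\in\mathbb F_q^T$ and permanent uniform pads $Z_k\in\mathbb F_q^{X-T}$. The vector is $(s_m+\mathbf Pz,\ Z_k,\ W_k)$.

The query to node $n$ is the linear form in $z$ that equals $p(x_n)$ when $s_m=0$. The node adds the contribution of $s_m$ itself.

**Correctness:** The user interpolates $p$ and reads off $W_k$.

**User-privacy:** Any $T$ queries equal a fixed matrix plus an invertible Vandermonde matrix times $\mathbf P$. They are therefore uniform.

**System-privacy:** In Scheme A, any $E$ answers to user $m$ are masked by an invertible image of $s_m$. This protects against every admissible sequence.

In Scheme B, give the eavesdropper $U$ and all answers of $X$ nodes. After multiplication by an inverse Vandermonde matrix, its view of retrieval $m$ is

$$
\big(s_m+\mathbf P^{(m)}z+\mathbf F_1W_{k_m},\ \ Z_{k_m}+\mathbf F_2W_{k_m}\big)
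$$

for fixed matrices $\mathbf F_1,\mathbf F_2$. The $M$ first components and the $K$ vectors $Z_k+\mathbf F_2W_k$ are jointly uniform for every value of $W$.

### C. A Scheme for Arbitrary Patterns and Key Codes

The next construction uses replicated secret sharing [10] for both the data and the demand, and multiplies the shares as in [11]. Encoding such products into a short download is an idea from homomorphic secret sharing [12]. We carry it out modulo an arbitrary code for the fresh key.

**Lemma 6.** *Let $\mathbf G$ be a matrix over a finite field, with $\sigma$ independent columns and with $b_n$ rows assigned to node $n$. Let $g(\mathcal I)$ be the rank of the rows $\mathbf G_{\mathcal I}$ assigned to $\mathcal I$. Suppose the positive integer $L$ satisfies*

$$
L\le b(\overline{\mathcal E\cup\mathcal T})+g(\mathcal E)+g(\mathcal T)-g(\mathcal E\cap\mathcal T)-\sigma\qquad\text{for all }\mathcal E\in\mathfrak E,\ \mathcal T\in\mathfrak T.
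$$

*Then, over an extension field, there is a scheme for these patterns for all $M$ and $K$. Its messages have $L$ symbols, node $n$ sends $b_n$ symbols per retrieval, and the key has $M\sigma+(|\mathfrak E|-1)KL$ symbols.*

*Proof.* Extend the field so that $q>L|\mathfrak E||\mathfrak T|$. Ranks are unchanged. Let $B=\sum_nb_n$, let $\mathcal G\subset\mathbb F_q^B$ be the column space of $\mathbf G$, and put

$$
\mathcal K_{\mathcal I}=\{v\in\mathbb F_q^B:\ v_{\mathcal I}\text{ lies in the column space of }\mathbf G_{\mathcal I}\}.
$$

This space contains $\mathcal G$ and has dimension $B-b(\mathcal I)+g(\mathcal I)$. Since $\mathcal K_{\mathcal E}+\mathcal K_{\mathcal T}\subset\mathcal K_{\mathcal E\cap\mathcal T}$,

$$
\dim(\mathcal K_{\mathcal E}\cap\mathcal K_{\mathcal T})\ge\dim\mathcal K_{\mathcal E}+\dim\mathcal K_{\mathcal T}-\dim\mathcal K_{\mathcal E\cap\mathcal T}\ge L+\sigma.
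$$

Consider the linear maps $\Delta:\mathbb F_q^B\to\mathbb F_q^L$ that vanish on $\mathcal G$. Those that fail to map a given $\mathcal K_{\mathcal E}\cap\mathcal K_{\mathcal T}$ onto $\mathbb F_q^L$ are zeros of a nonzero determinant of degree $L$. The product of these determinants has degree less than $q$, so some $\Delta$ is onto on all the intersections. Choose linear maps

$$
\mathbf B_{\mathcal E,\mathcal T}:\mathbb F_q^L\to\mathcal K_{\mathcal E}\cap\mathcal K_{\mathcal T}\qquad\text{with}\qquad\Delta\mathbf B_{\mathcal E,\mathcal T}=\mathbf I.
$$

View $W$ as an $L\times K$ matrix. The permanent key splits it as $W=\sum_{\mathcal E\in\mathfrak E}Z_{\mathcal E}$, with the summands uniform subject to this equation. Let $z$ list their entries.

A user with demand $k$ splits the unit vector $e_k\in\mathbb F_q^K$ in the same way, as $e_k=\sum_{\mathcal T\in\mathfrak T}u_{\mathcal T}$. Define the matrix $\Phi$ by

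$$
\Phi z=\sum_{\mathcal E,\mathcal T}\mathbf B_{\mathcal E,\mathcal T}Z_{\mathcal E}u_{\mathcal T}.
$$

The user draws a uniform matrix $\mathbf P$ with $\sigma$ rows and sends each node its rows of $\Phi+\mathbf{GP}$. With $s_m\in\mathbb F_q^\sigma$, the answers are

$$
A^{(m)}=(\Phi+\mathbf{GP})z+\mathbf Gs_m.
$$

**Correctness:** $\Delta A^{(m)}=\sum_{\mathcal E,\mathcal T}Z_{\mathcal E}u_{\mathcal T}=We_k=W_k$.

**User-privacy:** Fix $\mathcal T\in\mathfrak T$. The part of $\Phi$ that involves $u_{\mathcal T}$ has its columns in $\mathcal K_{\mathcal T}$. On the rows of $\mathcal T$ it therefore equals $\mathbf G_{\mathcal T}\mathbf P'$, for a matrix $\mathbf P'$ determined by $u_{\mathcal T}$. So the queries to $\mathcal T$ are a fixed function of $\mathbf P+\mathbf P'$ and $(u_{\mathcal T'})_{\mathcal T'\ne\mathcal T}$. These are jointly uniform for every $k$.

**System-privacy:** Fix $\mathcal E\in\mathfrak E$ and condition on $U$. The terms of $\Phi z$ that involve $Z_{\mathcal E}$ lie in $\mathcal K_{\mathcal E}$. Hence $A_{\mathcal E}^{(m)}$ is a function of $(Z_{\mathcal E'})_{\mathcal E'\ne\mathcal E}$ plus $\mathbf G_{\mathcal E}(s_m+t_m)$, where $t_m$ is a function of $z$. The matrices $(Z_{\mathcal E'})_{\mathcal E'\neq\mathcal E}$ and the vectors $s_m+t_m$ are jointly uniform for every value of $W$. ∎

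### D. Achievability of Theorems 1–4

Schemes can be run side by side on disjoint parts of the messages, with independent randomness. Message lengths, downloads and keys then add.

**Theorem 1.** Scheme A achieves $P_2$. Scheme B achieves $P_1$ if $T\le X<N$. Otherwise $P_1$ does not affect $\ell$: it is dominated by $P_2$ if $X<T$, and its second coordinate is $0$ if $X=N$.

If $X+T<N$, apply Lemma 6 with $\sigma=0$, $b_n=1$ and $L=N-X-T$, taking all $X$-sets as $\mathfrak E$ and all $T$-sets as $\mathfrak T$. This achieves $P_0$, as does the scheme of [6]. If $X+T\ge N$, then $P_0=(0,0)$ needs no scheme.

If $0<x\le\ell(\rho x)$, some convex combination of the three points has first coordinate at most $\rho x$ and second coordinate at least $x$. Approximate its weights by rationals, run the schemes in these proportions, and let $M\to\infty$. This gives $C_K(\rho)\ge x/N$.

**Theorem 2.** Let $X=E\ge T$, so that $L=N-E$. Scheme A uses $ME$ key symbols and Scheme B uses $MT+K(E-T)$. The smaller of the two is $MT+(E-T)\min(M,K)$, as required. In all other cases, run the scheme of [5] that achieves (1), with an independent key for each user.

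**Theorem 3.** Retrieve a fraction $\beta=\min(1,\rho(N-E)/T)$ of the message by Scheme B, approximating $\beta$ by rationals if necessary.

Cut the rest of every message into blocks of $N-E$ symbols. Make each block the top coefficients of a polynomial of degree less than $N$, whose $E$ lowest coefficients are permanent pads. Node $n$ sends every user the values of all these polynomials at $x_n$. This is the download-everything scheme of [4] with its key kept fixed. It needs no query, and any $E$ nodes always send the same uniform values.

As $M\to\infty$, the secrecy rate tends to $\beta T/(N-E)\le\rho$. The download per message symbol is $N(\beta+K(1-\beta))/(N-E)$, which matches the converse.

**Theorem 4.** Let $g\in\Lambda_p$ be feasible, and let $0<\eta<1/4$. By taking direct sums over a common extension field, we find a rank function $g_0$ and an arbitrarily large integer $L_0$ such that $|g_0/L_0-g|\le\eta$ on every set. Put

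$$
b_n=\lceil(d_n+\eta)L_0\rceil\ge g_0(\{n\}),\qquad\sigma=g_0([1:N]),\qquad L=\lfloor(1-4\eta)L_0\rfloor.
$$

Choose $\mathbf G$ with these dimensions and with rank function $g_0$. By (3), Lemma 6 applies. Letting $M\to\infty$, then $L_0\to\infty$, then $\eta\to0$ proves the sufficiency in part 2.

Finally, $\min(\sigma,d(\cdot))$ is a limit of scaled rank functions of Vandermonde matrices, so it lies in $\Lambda_p$. This proves the sufficiency in part 3. ∎
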